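\documentclass[12pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{step}{Step}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}

\begin{document}

\title{The Price of Step Rules in Noisy Large Contests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how much aggregate effort is lost when a large contest must use an allocation rule with few steps. Agents are identical, costs are convex, and performance is log effort plus noise with an arbitrary continuous distribution. The designer selects the equilibrium. If she may withhold prizes, the share of optimal effort that $m$ steps guarantee is exactly $1/4$ for $m=1$ and exactly $1/2$ for every $m\ge2$. The limit of one half comes from an example with smooth, symmetric and unimodal noise. If every prize must be awarded, the same constants hold in the limit as the mass of prizes vanishes. In that case, when the mass of prizes may be close to one, no bounded number of steps guarantees any positive share, even with quadratic costs and a mixture of two logistic distributions.
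\end{abstract}

\maketitle

\section{Introduction}

Funding agencies and universities tend to sort applicants into a few classes, such as rejected, entered in a lottery, and accepted. Valvassori Bolg\`e \cite{VB26} gives a rationale for this practice in contests with a continuum of identical agents. If effort is observable, some optimal allocation rule has at most two steps. If it is observed with noise, a single step maximizes aggregate effort \cite[Theorem 8]{VB26}. The second result assumes a log-concave noise density and a marginal cost with non-decreasing elasticity. The general noisy problem has a continuum of incentive constraints, and it is set aside there as intractable.

In this paper, we drop both assumptions and ask: \emph{what share of the optimal effort can a designer count on if she uses at most $m$ steps?} We keep identical agents and convex costs, and we require only that the noise has no atoms. As in \cite{VB26}, the designer knows the environment and selects the equilibrium.

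Suppose first that she may leave some prizes unawarded. The answer is then
\[
\tfrac14\quad\text{for } m=1,\qquad\qquad \tfrac12\quad\text{for every } m\ge2 .
\]
Two steps therefore keep a special role outside the log-concave case. The second step doubles the guarantee, and no fixed number of further steps adds to it.

The central construction is an environment in which a rule with many steps obtains almost twice the effort of every rule with $m$ steps. In this environment, each threshold that provides strong incentives also tempts agents to overshoot to a much higher effort. Different thresholds tempt them toward different efforts. A designer who spreads the prizes over many thresholds adds up the incentives, while each temptation stays weak. A designer with few thresholds cannot do so.

Suppose next that all prizes must be awarded, and let $k$ be their mass. We show that the guarantees fall by at most a factor $1-k$, and our examples remain valid. Hence, $1/4$ and $1/2$ are the exact limits for very selective contests. As $k$ approaches one, the guarantee of any fixed number of steps tends to zero. This happens already for quadratic costs and a mixture of two logistic distributions, although each of the two distributions satisfies the assumptions of \cite{VB26}.

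Section \ref{sec:thresholds} sets out the model and the main tool. Section \ref{sec:withholding} treats contests in which prizes can be withheld, and Section \ref{sec:mandatory} those in which they cannot. Section \ref{sec:conclusion} lists what remains open. Longer proofs are in the Appendix.

\subsection*{Related Literature}
The closest paper is \cite{VB26}. Its noisy model comes from \cite{MTV22} and belongs to the literature on large contests \cite{OS16,AC24}. We borrow from \cite{VB26} the representation of a rule as a random cutoff and the accounting of rents. The reduction to two points under a single budget constraint is the classical argument of \cite{Dub62,Win88}.

Tournaments with finitely many players and noise that is not log-concave are studied in \cite{DR20} and, with a performance standard, in \cite{DRZ24}. These papers derive exact optima under conditions that validate the first-order approach. In our examples distant deviations are decisive, and our guarantees do not rely on that approach.

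Our problem can also be read as the design of a bounded monotone contract under a budget on expected pay. Conditions for a single bonus to be optimal are given in \cite{Oye00} and, without the first-order approach, in \cite{IRA25}. Global incentive compatibility is analyzed in \cite{Kir17}. We instead bound the loss from using few bonuses when no such condition is imposed.

Lastly, the worst-case viewpoint follows \cite{BBCS16} and \cite{DRT19}, who bound the losses from moral hazard and from linear contracts with finitely many actions. A tight factor of one half appears in \cite{CTW22} for linear rewards under a budget, in a model with heterogeneous agents and no noise. We are not aware of earlier worst-case bounds for step rules under arbitrary noise.

\section{Thresholds}\label{sec:thresholds}

Each agent in a unit mass chooses an effort $q\ge0$ at cost $C(q)$. His performance is $\log q+\epsilon$. The designer has a mass $k\in(0,1)$ of prizes, each worth $V>0$. An \emph{environment} consists of $C$, the law of $\epsilon$, $V$ and $k$. Every environment satisfies the following assumption.

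\begin{assumption}\label{ass}
$C:[0,\infty)\to[0,\infty)$ is convex and strictly increasing, with $C(0)=0$. The distribution function of $\epsilon$ is continuous.
\end{assumption}

\subsection*{Allocation Rules}
A rule is a non-decreasing function $g:\mathbb R\to[0,1]$ from performances to winning probabilities. Its \emph{floor} is $g_0:=g(-\infty)$. It has \emph{at most $m$ steps} if
\[
g=g_0+\sum_{i=1}^m\alpha_i\,\I_{[t_i,\infty)},\qquad \alpha_i\ge0 .
\]
Effort $q$ wins with probability $P_g(q):=\E\,g(\log q+\epsilon)$, where $P_g(0):=g_0$.\footnote{In \cite{VB26}, effort is written as $e^x$, and zero effort never wins. This matters only if $g_0>0$, in which case nobody would choose zero effort under that convention. Every equilibrium under that convention is thus an equilibrium under ours. The equilibria that we construct have positive effort, so all results hold under both.} Let
\[
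G(u):=\Pr(\log u+\epsilon\ge0),\qquad G(0):=0 .
\]
Then $G$ is continuous, rises from $0$ to $1$, and $P_g(q)=g_0+\int G(qe^{-t})\,dg(t)$. The utility $U_g:=VP_g-C$ is continuous and tends to $-\infty$. Its maximizers, the \emph{best responses}, form a non-empty compact set.

\begin{definition}
Let $\mu$ be a probability distribution of efforts. We call $(g,\mu)$ an \emph{equilibrium pair} if $\mu$ is concentrated on best responses to $g$ and $\int P_g\,d\mu\le k$. The pair is \emph{exhaustive} if $\int P_g\,d\mu=k$.
\end{definition}

The designer maximizes aggregate effort $O(\mu):=\int q\,d\mu(q)$. In an equilibrium pair, every agent earns the rent $W:=\max U_g\ge0$, and the budget gives
\begin{equation}\label{eq:rent}
W+\int C\,d\mu\le kV .
\end{equation}

\subsection*{Supporting a Target Effort}
Fix an equilibrium pair with $O(\mu)>0$ and a number $a\ge1$. We look for a simple rule that implements the effort $O(\mu)/(2a)$. Changing the unit of effort only shifts all thresholds, and multiplying $C$ and $V$ by one constant changes nothing. We may therefore assume
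\begin{equation}\label{eq:norm}
O(\mu)=2a,\qquad C'_+(1)=1,
\end{equation}
where $C'_+$ is the right derivative. The target effort is now $1$.

Let $\hat C(y):=C(y)$ for $y\le1$ and $\hat C(y):=C(1)+y-1$ for $y\ge1$. This function is convex and $1$-Lipschitz, and $C-\hat C$ is non-negative and non-decreasing. With $H:=VG$, define
\[
S:=\Big\{(H(u),\lambda)\ :\ u>0,\ \lambda\ge0,\ \ H(uy)-H(u)\le\lambda\big(\hat C(y)-C(1)\big)\ \text{ for all } y\ge0\Big\}.
\]
A point $(\phi,\lambda)\in S$ describes the threshold $-\log u$. It pays $\phi$ in expectation at the target, and it makes the target a global best response for an agent with cost $\lambda\hat C$. When thresholds are combined with weights, both coordinates add up with the same weights.

\begin{lemma}\label{lem:key}
Suppose that an equilibrium pair satisfies \eqref{eq:norm} with $a\ge1$. Then there are no $A,B>0$ such that $A+BkV<a$ and $\lambda<A+B\phi$ for all $(\phi,\lambda)\in S$.
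\end{lemma}

The difficulty is that the given rule may use thresholds which do not support the target on their own. The proof replaces $H$ by an envelope and applies a maximum principle to the average of this envelope over the cutoffs of the rule. A separating line argument then yields the following result, stated in the original units.

\begin{proposition}\label{prop:key}
Let $(g,\mu)$ be an equilibrium pair with $O(\mu)>0$. Let $a\ge1$ and $q_a:=O(\mu)/(2a)$.
\begin{itemize}
\item[(i)] The effort $q_a$ is a best response to some rule $\tilde g$ with at most two steps such that $\tilde g\le1/a$ and $P_{\tilde g}(q_a)\le k$.
\item[(ii)] If $a\ge2$, it is also a best response to some rule $\tilde g$ with at most one step such that $\tilde g\le2/a$ and $P_{\tilde g}(q_a)\le k$.
\end{itemize}
\end{proposition}

\section{Large Contests with Withholding}\label{sec:withholding}

Let $O^*$ be the supremum of $O(\mu)$ over all equilibrium pairs, and let $O_m$ be the supremum over those whose rule has at most $m$ steps. The \emph{guarantee} $\rho_m$ is the largest number such that $O_m\ge\rho_mO^*$ in every environment.

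\subsection{What Few Steps Secure}

\begin{theorem}\label{thm:guarantee}
In every environment, $O_2\ge O^*/2$ and $O_1\ge O^*/4$.
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:key}(i) with $a=1$ and Proposition \ref{prop:key}(ii) with $a=2$. In both cases, $(\tilde g,\delta_{q_a})$ is an equilibrium pair.
\end{proof}

In these equilibria all agents exert the same effort, whereas the benchmark $O^*$ allows any distribution of efforts.

\subsection{More Steps}
The next result shows that the factor one half cannot be improved by any bounded number of steps.

\begin{theorem}\label{thm:half}
Let $m\ge1$ and $0<\eta\le1/100$. There are a smooth cost with $C'>0$ and $C''>0$, a smooth, positive, symmetric and unimodal noise density, and constants $b,k_0>0$ with the following property. For every $k\le k_0$ and $V=b/k$,
\begin{itemize}
\item[(i)] some exhaustive equilibrium pair has $O(\mu)\ge2-\eta$, and its rule has at most $\lceil141m/\eta^2\rceil$ steps;
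\item[(ii)] $O_m\le1+14\eta$.
\end{itemize}
\end{theorem}

In the example, effort is almost free up to $1$, has marginal cost close to one between $1$ and $2$, and is expensive beyond $2$. The budget $kV$ is close to $1$. To obtain effort $2$, the expected reward must rise from about $0$ at effort $1$ to about $1$ at effort $2$. This requires an elasticity well above one.

The elasticity of $G$ is at most $1+\eta$, except near $N$ \emph{cliffs} where the density rises sharply. After each cliff comes a long stretch on which the density grows at exponential rate $1+\eta$. This stretch provides little incentive, but it eventually makes a very high effort attractive. As a result, no single threshold near a cliff can carry much weight. The $N$ stretches lie at different distances from their cliffs, so a rule can put a small weight on all $N$ cliffs at once.

The example violates both log-concavity and the monotone elasticity of marginal cost.

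\subsection{A Single Step}
The threshold lotteries of \cite{VB26} have one step. They can lose another factor of two.

\begin{theorem}\label{thm:quarter}
Let $C(q)=q^r$ with $r\ge1$, and let $\delta>0$. There is an environment with this cost and with $k<\delta$ in which some exhaustive equilibrium pair satisfies $O(\mu)>0$ and
\[
O_1\le\big(4^{-1/r}+\delta\big)\,O(\mu).
\]
\end{theorem}

With linear costs, the example combines two losses of a factor two each. First, there are two useful regions of thresholds. One is limited by the size of the prize and the other by the budget, and a single step can use only one of them. Second, within each region a spread of thresholds provides twice the incentive of a single threshold.

Theorems \ref{thm:guarantee}, \ref{thm:half} and \ref{thm:quarter}, the last with $r=1$, determine every guarantee.

\begin{corollary}\label{cor:main}
$\rho_1=1/4$, and $\rho_m=1/2$ for every $m\ge2$.
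\end{corollary}

\section{Large Contests with Mandatory Awards}\label{sec:mandatory}

We now require equilibrium pairs to be exhaustive, as in \cite[Section 4.2]{VB26}. Write $\bar O^*$ and $\bar O_m$ for the corresponding values.

\begin{proposition}\label{prop:mandatory}
In every environment, $\bar O_2\ge(1-k)\,\bar O^*/2$ and $\bar O_1\ge(1-k)\,\bar O^*/4$.
\end{proposition}

\begin{proof}
Apply Proposition \ref{prop:key}(i) with $a=1/(1-k)$ and Proposition \ref{prop:key}(ii) with $a=2/(1-k)$. In both cases $\tilde g\le1-k$. Add the constant $k-P_{\tilde g}(q_a)\in[0,k]$ to $\tilde g$. The result is a rule with the same steps and the same best responses, and it exhausts the budget at $\delta_{q_a}$.
\end{proof}

Some dependence on $k$ is unavoidable.

\begin{theorem}\label{thm:zero}
Let $C(q)=q^r$ with $r\ge1$, let $m\ge1$ and let $\delta>0$. There are a mixture of two centered logistic distributions, a prize $V$ and a mass $k\in(0,1)$ such that $\bar O^*\ge1$ and $\bar O_m\le\delta$.
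\end{theorem}

Here performance is usually measured very precisely, but occasionally much less so, and almost nobody may be denied a prize. A large step just below the equilibrium performance would fail too many unlucky agents. Small steps are affordable, but each of them deters only a limited range of deviations.

Let $\bar\rho_m(\bar k)$ be the largest number such that $\bar O_m\ge\bar\rho_m(\bar k)\,\bar O^*$ in every environment with $k\le\bar k$. The benchmark pairs in Theorems \ref{thm:half} and \ref{thm:quarter} are exhaustive and have arbitrarily small $k$. Since $\bar O_m\le O_m$, we obtain the following summary.

\begin{corollary}
For all $m\ge1$ and $\bar k\in(0,1)$, it holds that $(1-\bar k)\rho_m\le\bar\rho_m(\bar k)\le\rho_m$. Moreover, $\bar\rho_m(\bar k)\to0$ as $\bar k\to1$.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

With identical agents, convex costs and atomless noise, a designer who may withhold prizes secures half of the optimal effort with two steps. No bounded number of steps secures more. Two questions remain open. First, the mass of prizes in our examples depends on $m$, and we do not know the exact guarantee at a given $k$. Second, Theorem \ref{thm:half} gives up both regularity assumptions of \cite{VB26}. We have not determined the guarantees with withholding when one of the two is retained.

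\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:key}}
\begin{proof}
Suppose that such $A$ and $B$ exist, and write $R:=2a$. Subtracting the floor from $g$ leaves best responses unchanged and relaxes the budget, so we assume $g_0=0$. Up to its values at jumps, $g$ is then the distribution function of a random cutoff $T\in(-\infty,\infty]$. With $Z:=e^{-T}\in[0,\infty)$, we have $VP_g(q)=\E H(qZ)$.

By \eqref{eq:rent} and Jensen's inequality,
\[
\tau:=A+B\big(W+C(R)\big)\le A+BkV<a .
\]
Since $C(R)\ge R-1\ge a$, it follows that $B<1$. Define
\[
\tilde H:=A+BH,\qquad D(y):=1+B\big(\hat C(y)-C(1)\big),\qquad \ell(y):=1-B+By .
\]
The function $D$ is convex, strictly increasing and $B$-Lipschitz. Moreover, $D\ge\ell>0$, with $D=\ell$ on $[1,\infty)$. In particular, $D(y)\ge y$ for $y\le1$. The envelope is
\[
L(u):=\max_{y\ge0}\frac{\tilde H(uy)}{D(y)},\qquad u\ge0 .
\]
Because $A\le\tilde H\le A+BV$ and $D\to\infty$, all maximizers lie in a compact interval that does not depend on $u$. Hence, $L$ is bounded and continuous, and the set of maximizers has a closed graph. Taking $y=1$ shows that $L\ge\tilde H$.

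\setcounter{step}{0}
\begin{step}
For every $u\ge0$, every maximizer is smaller than $1$.
\end{step}
At $u=0$ the only maximizer is $0$. If $y=1$ were a maximizer at some $u>0$, then $\tilde H(uy)\le\tilde H(u)D(y)$ for all $y$. This says that $(H(u),A+BH(u))\in S$, which the hypothesis excludes.

Let $\mathcal N$ be the set of $u$ at which some $y\ge1$ is a maximizer. This set is closed. It is also bounded. Indeed, every $y\ge1$ yields at most $A+BV$, whereas the value at $y=1/2$ tends to $(A+BV)/D(1/2)>A+BV$ as $u\to\infty$.

Suppose that $\mathcal N$ is non-empty, and let $u_0:=\max\mathcal N$. Take a maximizer $y_0>1$ at $u_0$, and set $v:=u_0y_0>u_0$. For $y\le1$,
\[
D(y_0y)\le D(y)+By(y_0-1)\le D(y)\big(1+B(y_0-1)\big)=D(y)D(y_0).
\]
Therefore,
\[
\tilde H(vy)\le L(u_0)D(y_0y)\le L(u_0)D(y_0)D(y)=\tilde H(v)D(y).
\]
At $v$, no $y\le1$ does better than $y=1$. Thus $v\in\mathcal N$, a contradiction.

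\begin{step}
A maximum principle.
\end{step}
Let $\Lambda(q):=\E L(qZ)$. This function is positive, bounded and continuous. Hence, $\Lambda(R\theta)/\ell(\theta)$ attains its maximum $\gamma$ at some $\theta\ge0$. Fix this $\theta$ and let $z:=R\theta$.

Let $Y$ be the largest maximizer in the definition of $L(zZ)$. It is an upper semicontinuous function of $Z$, and thus measurable. Write $\hat\E$ for the expectation under the probability with density $L(zZ)/\Lambda(z)$, and let $\bar y:=\hat\E Y$. By Step 1, $\bar y<1$.

We claim that $\theta\le\bar y$. For $h>0$, the choice $y=(1+h)Y$ gives
\[
L\Big(\frac{zZ}{1+h}\Big)\ge L(zZ)\,\frac{D(Y)}{D(Y)+BhY}\ge L(zZ)\Big(1-Bh\,\frac{Y}{\ell(Y)}\Big).
\]
The function $y/\ell(y)$ is concave and strictly increasing. Taking expectations, and using Jensen's inequality and the choice of $\theta$, we obtain
\[
1-Bh\,\frac{\bar y}{\ell(\bar y)}\le\frac{\Lambda(z/(1+h))}{\Lambda(z)}\le\frac{\ell(\theta/(1+h))}{\ell(\theta)}=1-\frac{Bh}{1+h}\,\frac{\theta}{\ell(\theta)} .
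\]
Letting $h\to0$ gives $\theta/\ell(\theta)\le\bar y/\ell(\bar y)$, which proves the claim. In particular, $\theta<1$.

\begin{step}
$\gamma<\tau$.
\end{step}
Since $Y<1$, and $D$ is convex and increasing,
\begin{equation}\label{eq:lower}
A+BVP_g(z)=\E\tilde H(zZ)\ge\E\tilde H(zZY)=\Lambda(z)\,\hat\E D(Y)\ge\gamma\,\ell(\theta)D(\theta).
\end{equation}
Let $\xi:=B\big(1-\theta+C(1)-C(\theta)\big)>0$. Then
\[
\ell(\theta)D(\theta)=\big(1-B(1-\theta)\big)\big(1-B(C(1)-C(\theta))\big)\ge1-\xi .
\]
Convexity of $C$ and $a\ge1$ give
\[
C(R)-C(z)=\int_\theta^1 2a\,C'_+(2as)\,ds\ge a\big(C(2)-C(2\theta)\big)\ge a\big(\hat C(2)-\hat C(2\theta)\big)\ge\frac{a\xi}{B},
\]
where the last inequality uses $\hat C(2)=C(1)+1$ and $\hat C(2\theta)\le C(\theta)+\theta$. Since $VP_g(z)\le W+C(z)$ and $\tau<a$,
\[
A+BVP_g(z)\le\tau-a\xi<\tau(1-\xi)\le\tau\,\ell(\theta)D(\theta).
\]
Comparing with \eqref{eq:lower} proves that $\gamma<\tau$.

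\begin{step}
No effort $q\ge R$ is a best response.
\end{step}
Recall that $\tau<R$, and that $C$ has slope at least one above $1$. For $q\ge R$,
\[
A+BVP_g(q)\le\Lambda(q)<\tau\,\ell(q/R)\le\tau+B(q-R)\le A+B\big(W+C(q)\big).
\]
Hence $U_g(q)<W$. So $\mu$ is concentrated on $[0,R)$, which contradicts $O(\mu)=R$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:key}}
\begin{proof}
Normalize as in \eqref{eq:norm}, so that $q_a=1$. Taking $y=1/2$ in the definition of $S$ gives
\[
\lambda\le\frac{H(u)-H(u/2)}{C(1)-C(1/2)} .
\]
The right side is bounded, and it vanishes as $u\to0$ and as $u\to\infty$. Since $H$ is continuous, $\bar S:=S\cup\{(0,0),(V,0)\}$ is compact. So is its convex hull $K$.

\setcounter{step}{0}
\begin{step}
$K$ meets the quadrant $\mathcal Q:=\{(\phi,\lambda):\phi\le kV,\ \lambda\ge a\}$.
\end{step}
Otherwise, there are numbers $c_0,c_1,c_2$ such that $c_2\lambda-c_1\phi$ is smaller than $c_0$ on $K$ and larger than $c_0$ on $\mathcal Q$. The shape of $\mathcal Q$ forces $c_1,c_2\ge0$. The point $(0,0)$ gives $c_0>0$, and the point $(kV,a)$ then gives $c_2>0$. Set $A:=c_0/c_2$, and take $B$ slightly larger than $c_1/c_2$. These numbers contradict Lemma \ref{lem:key}.

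\begin{step}
Construction of the rules.
\end{step}
Take a point of $K\cap\mathcal Q$ with the largest $\lambda$. It lies on the boundary of the planar convex set $K$, so it is a convex combination of at most two points of $\bar S$. Discard $(0,0)$ and $(V,0)$ if they occur. This leaves at most two points $(H(u_j),\lambda_j)\in S$ and weights $w_j\ge0$ with
\[
\sum_jw_j\le1,\qquad \sum_jw_jH(u_j)\le kV,\qquad s:=\sum_jw_j\lambda_j\ge a .
\]
For (i), let $\tilde g:=\sum_j(w_j/s)\,\I_{[-\log u_j,\infty)}$. For (ii), pick $j$ with $w_j\lambda_j\ge a/2$ and let $\tilde g:=\lambda_j^{-1}\I_{[-\log u_j,\infty)}$, noting that $\lambda_j^{-1}\le2w_j/a$. In both cases, the bounds on $\tilde g$ and $P_{\tilde g}(1)$ hold. Moreover, for every $y\ge0$,
\[
VP_{\tilde g}(y)-VP_{\tilde g}(1)\le\hat C(y)-C(1)\le C(y)-C(1).
\]
Thus, effort $1$ is a best response.
\end{proof}

\subsection{Proof of Theorem \ref{thm:half}}
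We first construct the noise. Set $M:=19e^2m/\eta^2$, $N:=\lceil M\rceil$ and $\zeta:=\eta/32$. Note that $19e^2<141$.

\begin{lemma}[Cliffs]\label{lem:cliffs}
There are numbers $\Delta>3$, $h_1,\dots,h_N\ge1$ and $d_1,\dots,d_N>0$, and a smooth, positive, integrable, symmetric and unimodal function $f$, such that $F(z):=\int_{-\infty}^zf$ has the following properties.
\begin{itemize}
\item[(a)] $f\le(1+\eta)F+\sum_jh_j\,\I_{[j\Delta-1,\,j\Delta+2]}$.
\item[(b)] $F(j\Delta+d_j)\ge(19m/\eta^2)\,h_je^{d_j}$ for every $j$.
\item[(c)] The average $Q(x):=N^{-1}\sum_jF(j\Delta+x)/h_j$ satisfies $|Q(x)-x_+|\le2\zeta$ for $x\le0.9$, and $Q(x)\le3e^x$ for $x\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $s_1:=1$ and $s_{j+1}:=(1+\eta)(s_j+\log M)/\eta$. For $x\ge0$, define
\[
\chi_j(x):=\min\big\{(1+\eta)(x-s_j)_+,\ s_{j+1}\big\}.
\]
This function reaches its cap at $x=s_{j+1}-\log M$. Hence,
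\begin{equation}\label{eq:chi}
\chi_j(x)\le x+\log M\quad\text{for all } x\ge0,\qquad \chi_j(x)\le x\quad\text{for } x\notin(s_j,s_{j+1}).
\end{equation}
Choose $\Delta\ge2s_{N+1}$ so large that $(1+N\Delta)\,e^{s_{N+1}-\Delta/2}\le\zeta$, and let $h_j:=e^{j\Delta/2}$ for all integers $j\ge0$. Define
\[
\varphi(z):=\min\{e^z,1\}\quad(z<\Delta),\qquad
\varphi(j\Delta+x):=h_je^{\chi_j(x)}\quad(1\le j\le N,\ 0\le x<\Delta).
\]
Since $h_je^{s_{j+1}}\le h_{j+1}$, this function is non-decreasing. Extend it by continuity to $(N+1)\Delta$, and then by reflection about that point. Let $\Phi(z):=\int_{-\infty}^z\varphi$.

Let $f$ be the convolution of $\varphi$ with a smooth, symmetric and unimodal probability density on $[-\zeta,\zeta]$. By Wintner's theorem, a convolution of two symmetric unimodal densities is symmetric and unimodal \cite[Chapter 1]{DJ88}. So $f$ has the stated regularity, and
\begin{equation}\label{eq:sandwich}
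\Phi(z-\zeta)\le F(z)\le\Phi(z+\zeta).
\end{equation}

\emph{Property (a).} Below $\Delta$ we have $\varphi\le\Phi$. On $[j\Delta,j\Delta+1]$ we have $\varphi=h_j$, so $\varphi\le\Phi$ at $j\Delta+1$. On $[j\Delta+1,(j+1)\Delta)$, the function $\varphi$ is absolutely continuous with $\varphi'\le(1+\eta)\varphi$. Hence, $\varphi-(1+\eta)\Phi$ is non-increasing there and stays negative. It also stays negative beyond $(N+1)\Delta$, where $\varphi$ is non-increasing. Thus,
\[
\varphi\le(1+\eta)\Phi+\sum_jh_j\,\I_{[j\Delta,j\Delta+1]},
\]
and convolution gives (a).

\emph{Property (b).} Let $d_j:=s_{j+1}-\log M+2$. For $x\in[d_j-2,d_j-1]\subset[0,\Delta)$, we have $\varphi(j\Delta+x)=h_je^{s_{j+1}}$. By \eqref{eq:sandwich},
\[
F(j\Delta+d_j)\ge h_je^{s_{j+1}}=Me^{-2}h_je^{d_j}.
\]

\emph{Property (c).} By the choice of $\Delta$, we have $\Phi(j\Delta)\le1+j\Delta\,h_{j-1}e^{s_{N+1}}\le\zeta h_j$. Therefore,
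\[
x_+\le\Phi(j\Delta+x)/h_j\le x_++\zeta\qquad\text{for } x\le1,
\]
and \eqref{eq:sandwich} gives the first bound.

For the second bound, suppose first that $i:=\lfloor x/\Delta\rfloor\ge1$. Then
\[
\varphi(j\Delta+x)\le h_{j+i+1}\le h_je^{i\Delta}\le h_je^x .
\]
If instead $0\le x<\Delta$, then \eqref{eq:chi} gives $\varphi(j\Delta+x)\le h_je^x$ for all $j$ but at most one. For that index, the bound holds with an extra factor $M\le N$. Hence, $N^{-1}\sum_j\varphi(j\Delta+x)/h_j\le2e^x$ for all $x\ge0$. Integrating and using \eqref{eq:sandwich}, we get $Q(x)\le\zeta+2(e^{x+\zeta}-1)\le3e^x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:half}]
Let $-\epsilon$ have density $f/\|f\|_1$, so that $G(e^z)=F(z)/\|f\|_1$. Let $C(0)=0$, and let $C'$ be any smooth positive function with positive derivative such that
\[
C'(1-\eta/2)\le\eta/2,\quad C'(1)=1,\quad C'(2)\le1+\eta,\quad C'(2+\eta)\ge1/\eta,\quad C'\le2/\eta .
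\]
Then $C(1)\le\eta$, $C(2)\le1+2\eta$, and
\begin{equation}\label{eq:cost}
q-1\le C(q)\le\frac{2q}{\eta}\quad\text{for } q\ge0,\qquad C(q)\ge\frac{q-2-\eta}{\eta}\ge\frac{q}{4\eta}\quad\text{for } q\ge3 .
\end{equation}

\setcounter{step}{0}
\begin{step}
A rule with $N$ steps.
\end{step}
For $V\ge4\|f\|_1$, let $g$ have floor zero and a step of height $4\|f\|_1/(VNh_j)$ at $\log2-\frac14-\eta-j\Delta$, for $j=1,\dots,N$. The heights sum to at most one. The expected reward
\[
\Gamma(q):=VP_g(q)=4\,Q\big(\log(q/2)+\tfrac14+\eta\big)
\]
does not depend on $V$. By Lemma \ref{lem:cliffs}(c), on $[0,3]$ it is within $\eta/4$ of
\[
\Gamma_0(q):=\big(4\log(q/2)+1+4\eta\big)_+ .
\]
Let $U_0:=\Gamma_0-C$, so that $U_0(2)\ge2\eta$. We compare effort $2$ with three ranges of efforts.
\begin{itemize}
\item Let $q\le2-\eta$. If $\Gamma_0(q)=0$, then $U_0(q)\le0$. Otherwise, $U_0'\ge1-\eta$ on $[q,2]$. Either way, $U_0(q)<U_0(2)-\eta/2$.
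\item Let $2+2\eta\le q\le3$. Then $U_0(q)-U_0(2)\le2(q-2)-(q-2-\eta)/\eta\le4\eta-1$.
\item Let $q\ge3$. Then Lemma \ref{lem:cliffs}(c) and \eqref{eq:cost} give $\Gamma(q)\le8q<C(q)$.
\end{itemize}
In each case, $U_g(q)<U_g(2)$. Hence, there is a best response $q^*\in[2-\eta,2+2\eta]$, and
\[
0<b:=\Gamma(q^*)\le\Gamma_0(2+2\eta)+\eta/4\le1+9\eta .
\]
Let $k_0:=\min\{1/2,\ b/(4\|f\|_1)\}$. For $k\le k_0$ and $V=b/k$, the pair $(g,\delta_{q^*})$ is an exhaustive equilibrium pair. This proves (i).

\begin{step}
Few steps cannot exploit the cliffs.
\end{step}
Now let $(g,\mu)$ be any equilibrium pair with at most $m$ steps. Its reward is
\[
\Gamma(q):=VP_g(q)=Vg_0+\sum_{i=1}^mw_iF(\log q-t_i),\qquad w_i\ge0,
\]
and its rent satisfies $W\le b\le2$. We claim that
\begin{equation}\label{eq:elasticity}
q\,\Gamma'(q)\le(1+\eta)\Gamma(q)+\eta\qquad\text{for } 1\le q\le3 .
\end{equation}
Fix such a $q$. For each $i$, at most one $j$ satisfies $\log q-t_i\in[j\Delta-1,j\Delta+2]$. For such a pair $(i,j)$, consider the effort
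\[
q':=\exp(t_i+j\Delta+d_j)\le 3e\cdot e^{d_j}\le9e^{d_j}.
\]
It cannot yield more than $W$. By Lemma \ref{lem:cliffs}(b) and \eqref{eq:cost},
\[
\frac{19m}{\eta^2}\,w_ih_je^{d_j}\le\Gamma(q')\le W+C(q')\le2+\frac{18e^{d_j}}{\eta}\le\frac{19e^{d_j}}{\eta}.
\]
Thus $w_ih_j\le\eta/m$. Since $q\Gamma'(q)=\sum_iw_if(\log q-t_i)$, Lemma \ref{lem:cliffs}(a) gives \eqref{eq:elasticity}.

\begin{step}
The bound on effort.
\end{step}
Suppose that some best response $q$ lies in $[1,3]$. Then $\Gamma'(q)=C'(q)\ge1$, and by convexity
\[
\Gamma(q)=W+C(q)\le W+\eta+(q-1)C'(q).
\]
Substituting in \eqref{eq:elasticity} gives
\[
1-2\eta\le\big(1-\eta(q-1)\big)C'(q)\le(1+\eta)(W+\eta)+\eta .
\]
Hence $W\ge1-5\eta$. By \eqref{eq:cost} and \eqref{eq:rent},
\[
O(\mu)\le1+\int C\,d\mu\le1+b-W\le1+14\eta .
\]
If no best response lies in $[1,3]$, then \eqref{eq:cost} shows that every best response satisfies $q\le1+4\eta C(q)$. In this case, $O(\mu)\le1+4\eta b\le1+8\eta$. This proves (ii).
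\end{proof}

\subsection{Proof of Theorem \ref{thm:quarter}}
The following observation reduces power costs to linear costs.

\begin{lemma}[Change of variables]\label{lem:power}
Fix $V$, $k$ and $r\ge1$. A pair $(g,\mu)$ is an equilibrium pair for the cost $q^r$ and the noise $\epsilon/r$ if and only if $g(\cdot/r)$ and the law of $q^r$ under $\mu$ form an equilibrium pair for the cost $q$ and the noise $\epsilon$. The correspondence preserves exhaustiveness and the number of steps.
\end{lemma}

\begin{proof}
Since $r(\log q+\epsilon/r)=\log q^r+\epsilon$, effort $q$ in the first environment has the same cost and winning probability as effort $q^r$ in the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quarter}]
Take $C(q)=q$ first. Let $0<\eta\le1/8$, and set
\[
b:=9/\eta,\qquad h:=b/\eta,\qquad u_1:=e^{h-1},\qquad R:=4(1-2\eta)\ge3 .
\]
Choose $p\ge2$ with $(1-\eta)^{p-1}\le\eta$. Then choose $T\ge4/\eta$ so large that $pT^{-p/2}\le\eta^2$ and $u_1/\sqrt T\le\eta/(1+\eta)$. Define
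\[
\Psi(u):=\begin{cases}u^p& u\le1,\\ \min\{1+\log u,\,h\}& u\ge1,\end{cases}
\qquad H(u):=\Psi(u)+\frac{\Psi(u/T)}{\eta}.
\]
Let $V:=H(\infty)=h(1+1/\eta)$, and let $e^{-\epsilon}$ have the continuous distribution function $G=H/V$.

\setcounter{step}{0}
\begin{step}
A rule that induces effort close to $4$.
\end{step}
Let $J(q):=R^{-1}\int_0^R\Psi(q/t)\,dt$. A change of variables and an integration by parts give
\[
J'(q)=\frac1R\int_{q/R}^\infty\frac{\Psi'(u)}{u}\,du .
\]
So $J$ is concave, $0\le J'\le3/R\le1$, and $J'(q)\le1/q$ for $q\ge R$. At $q_0:=(1-\eta)R$,
\[
RJ'(q_0)\ge2-(1-\eta)^{p-1}-1/u_1\ge2(1-\eta).
\]
Consider the rule
\[
g(y):=(1-\eta)\big[\min\{e^y/R,1\}+\eta\min\{Te^y/R,1\}\big].
\]
The function $\min\{e^y/R,1\}$ is the distribution function of $\log t$ for $t$ uniform on $[0,R]$. Hence, the reward is the concave function
\[
\Gamma(q):=VP_g(q)=(1-\eta)\Big[2J(q)+\frac{J(q/T)}{\eta}+\eta J(Tq)\Big].
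\]
It satisfies
\[
\Gamma'(q_0)\ge\frac{(1-\eta)^2}{1-2\eta}>1,\qquad \Gamma'(4)\le\frac12+\frac1{\eta T}+\frac\eta4<1 .
\]
So there is a best response $q^*\in[q_0,4]$. Since $J(q)\le\min\{q,h\}$, we have $\Gamma(q^*)\le(1-\eta)(9+b)\le b$. Set $k:=\Gamma(q^*)/V<\eta$. Then $(g,\delta_{q^*})$ is an exhaustive equilibrium pair, and $kV\le b$.

\begin{step}
One step induces effort at most $(1+\eta)^2$.
\end{step}
Take an equilibrium pair with rule $g_0+\alpha\I_{[t,\infty)}$. Let $\bar q$ be the largest best response. We may assume $\bar q>0$. With $u:=\bar qe^{-t}$, optimality gives
\begin{equation}\label{eq:down}
\bar q\,(1-v/u)\le\alpha\big(H(u)-H(v)\big)\qquad\text{for } 0\le v<u .
\end{equation}
Suppose that $u\le\sqrt T$. Take $v=0$ if $u\le1$, and let $v\uparrow u$ otherwise. In both cases,
\[
\bar q\le1+pT^{-p/2}/\eta\le1+\eta .
\]
Suppose that $u>\sqrt T$. Take $v=u_1$ in \eqref{eq:down} if $u\le T$, and let $v\uparrow u$ otherwise. In both cases, $\bar q\le(1+\eta)\alpha/\eta$. Moreover, $H(u)\ge h=b/\eta$, so
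\[
b\ge W\ge\alpha H(u)-\bar q\ge(b-2)\,\alpha/\eta .
\]
Therefore, $\bar q\le(1+\eta)\,b/(b-2)\le(1+\eta)^2$.

\begin{step}
Power costs.
\end{step}
By Lemma \ref{lem:power}, the environment with cost $q^r$ and noise $\epsilon/r$ has an exhaustive equilibrium pair with $O(\mu)\ge\big(4(1-\eta)(1-2\eta)\big)^{1/r}$, while $O_1\le(1+\eta)^{2/r}$. Taking $\eta$ small completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:zero}}
\begin{proof}
We take $C(q)=q$ and $\delta<1$, and we bound the largest best response by $\delta$. The general case follows from Lemma \ref{lem:power}, with $\delta^r$ in place of $\delta$.

Define the increasing sequence $\sigma_0:=0$, $\sigma_{j+1}:=1+30e^{\sigma_j}/\delta$, and let $\beta:=8e^{\sigma_{m+1}}$. With probability $1-1/\beta$, let $\epsilon$ be logistic with scale $1/\beta^2$. With probability $1/\beta$, let it be logistic with scale $1/\beta$. Then
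\[
\psi(s):=\Pr(\epsilon<-s/\beta)=\frac{1-1/\beta}{1+e^{\beta s}}+\frac{1/\beta}{1+e^s}.
\]
Using $e^{1-\beta}\le1/\beta$ for the second inequality, we have
\begin{equation}\label{eq:psi}
\psi(s)\ge\frac{e^{-s_+}}{2\beta}\quad\text{for all } s,\qquad \psi(s)\le\frac{2e^{-s}}{\beta}\quad\text{for } s\ge1 .
\end{equation}

\setcounter{step}{0}
\begin{step}
A rule that induces effort $1$.
\end{step}
Let $g(y):=\min\{e^y,1\}$. Then $P_g(q)=\E\min\{qe^\epsilon,1\}$ is concave. Set $k:=P_g(1)\in(0,1)$. The positive part of a standard logistic variable has mean $\log2$, so
\[
1-k=\E(1-e^\epsilon)_+\le\E(-\epsilon)_+\le2/\beta^2 .
\]
Moreover, $P_g'(1)=\E[e^\epsilon\,\I_{\epsilon<0}]=\frac12-(1-k)\ge\frac13$. With $V:=1/P_g'(1)\le3$, the pair $(g,\delta_1)$ is an exhaustive equilibrium pair.

\begin{step}
Steps near the equilibrium are small.
\end{step}
Now let $(g,\mu)$ be an exhaustive equilibrium pair with $g=g_0+\sum_{i=1}^m\alpha_i\I_{[t_i,\infty)}$. Let $\bar q$ be the largest best response. We may assume $\bar q>0$. Put $s_i:=\beta(\log\bar q-t_i)$. Since $P_g$ is non-decreasing, $P_g(\bar q)\ge k$. Hence,
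\[
\sum_i\alpha_i\psi(s_i)\le1-P_g(\bar q)\le2/\beta^2 ,
\]
and \eqref{eq:psi} gives
\begin{equation}\label{eq:small}
\sum_i\alpha_ie^{-(s_i)_+}\le4/\beta .
\end{equation}

\begin{step}
A deviation into a gap between steps.
\end{step}
One of the $m+1$ intervals $(\sigma_j,\sigma_{j+1})$, $0\le j\le m$, contains no $s_i$. Fix this $j$, let $s:=\sigma_{j+1}-1$, and consider the effort $q':=\bar qe^{-s/\beta}$. By \eqref{eq:psi} and \eqref{eq:small},
\[
P_g(\bar q)-P_g(q')\le\sum_{s_i\le\sigma_j}\alpha_i+\sum_{s_i\ge s+1}\alpha_i\psi(s_i-s)\le\frac{4e^{\sigma_j}}{\beta}+\frac{8e^s}{\beta^2}\le\frac{5e^{\sigma_j}}{\beta}.
\]
Since $s\le\beta$, the deviation saves a cost of $\bar q-q'\ge\bar qs/(2\beta)$. It is not profitable and $V\le3$, so
\[
\bar q\le\frac{30e^{\sigma_j}}{s}=\delta . \qedhere
\]
\end{proof}

\end{document}
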